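# Verifying and Synthesizing Tree-Manipulating Programs via Level Crossings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The knitted-tree method of Faella and Parlato applies to programs that visit each node a bounded number of times. We show that a bound of this kind follows from a bound on cost. The *travel* of an execution is its number of steps plus the number of tree levels it moves across. We consider pointer programs on one or more trees of rank $H$ (essentially, the height), with finite tags, keys that are only compared, and heights that are compared, incremented and decremented. If the worst-case travel is $o(H\log H/\log\log H)$, then it is $O(H)$ and each level is crossed a bounded number of times. For such programs, memory safety, termination, and contracts on the shape, balance, order and content of binary search trees are decidable without loop invariants. The inputs may be AVL or red-black trees. The threshold is sharp: at travel $O(H\log H/\log\log H)$, memory safety is undecidable. Finally, given an instruction set, a crossing bound, and a contract that expresses balance through stored heights, we can decide whether any algorithm within these limits meets the contract. If one does, we can construct a correct program of travel $O(H)$.

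## 1 Introduction

Operations on balanced search trees are short programs with long proofs. Balance is not a regular property, the keys come from an infinite domain, and an update temporarily breaks the very invariant it must restore. Existing decision procedures for such trees therefore expect the user to supply loop invariants [10,21].

Faella and Parlato [7] avoid loop invariants by drawing an execution as a walk on the input tree, called the *lace*. When the lace visits each node a bounded number of times, the resulting *knitted trees* are described exactly by constrained Horn clauses. Their algorithm raises the bound until it suffices, which may never happen. They leave functional correctness, programs on several structures, and synthesis to future work. A basic question also remains: which programs have such a bound?

We approach these questions through one cost measure. Arrange the nodes of all input trees on horizontal levels $0,\dots,H$. Charge each step one unit, plus the vertical distance from the previous step, and call the total the **travel**. Moving between two nodes on the same level costs nothing extra, even across trees. Put
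$$g(H)=H\log H/\log\log H .$$
For the programs and input classes of Section 2, we prove the following.

- **A gap.** Travel $o(g(H))$ implies travel $O(H)$ and a bounded number of crossings per level (Theorem 2). For programs without heights on one tree, a lace of length $o(g(H))$ visits each node a bounded number of times (Corollary 1, for a simplified form of the lace).
- **Verification.** Below this threshold, total correctness is decidable for contracts on the shape, balance, order and content of binary search trees. The exact worst-case travel is computable (Theorem 3). Whether an *arbitrary* program is correct and has travel at most $aH+b$ is also decidable, for given $a$ and $b$ (Theorem 4).
- **Sharpness.** At travel $O(g(H))$, memory safety is undecidable (Theorem 5). On AVL trees with $N$ nodes, the threshold is thus $\log N\,\log\log N/\log\log\log N$.
- **Synthesis.** Fix an instruction set, a crossing bound, and a contract that expresses balance through stored heights. It is decidable whether any algorithm within these limits, even a non-computable one, meets the contract. If so, a finite program of travel $O(H)$ can be constructed (Theorem 6).

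*Example.* To join two red-black trees that do not store their heights, one first aligns them:

```
p := rightmost node of T1;   q := leftmost node of T2;
while p ≠ nil and q ≠ nil do
    if      p→tag = red then p := p→parent
    else if q→tag = red then q := q→parent
    else    p := p→parent;   q := q→parent
od
```

The shorter tree is then attached where the loop stopped, and the colours are repaired upwards. If the two trees hang from a dummy root, the lace passes through that root once per level, so no bound on visits exists. However, the black heights of `p` and `q` never differ by more than one, so the travel is $O(H)$. The usual AVL and red-black insertions and deletions behave similarly: they descend, ascend, and make a bounded number of long jumps.

Travel cannot be replaced by the number of steps (Section 5.3). Our results also complement those of [7]: knitted trees allow arbitrary data theories and full traversals of a tree, which we do not cover. We make no claim of practical efficiency.

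*Organization of the paper.* Section 2 fixes the model. Section 3 represents executions as words, and Section 4 shows that these words can be cut and recombined. Sections 5 and 6 treat verification and synthesis. Section 7 discusses related work, and Section 8 concludes. Two proofs are deferred to the appendix.

## 2 Preliminaries

*Programs.* Variables and fields have four sorts: *tags* from a finite set $\Sigma$, *keys* in $\mathbb Q$, *heights* in $\mathbb N$, and *pointers*, which are addresses of cells or nil. The instructions are as follows.

| Kind | Instructions |
|---|---|
| Assignment | $x:=y$, and $x:=a$ for $a$ a tag, nil, or the height $0$ |
| Access | $x:=p{\to}f$, $\ p{\to}f:=x$, **free** $p$ |
| Allocation | **new** $p$ |
| Height arithmetic | $h:=h+1$, $\ h:=\max(h-1,0)$ |
| Test | $x=y$; $\ x<y$ on keys; $\ h\le h'+c$ on heights, for a constant $c\in\mathbb Z$ |
| End | **exit**, **fail** |

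A program is a finite flow graph whose *statements* carry instructions. Control may be nondeterministic. Recursion is expressed with a stack of allocated cells.

Executing **fail** is an *error*, as is an access through nil or to a freed cell. Addresses are not reused. The fields of a new cell have *default* values: a fixed tag, nil, $0$, and a key fixed by the input. The *outcome* of a step is the result of its test, "error", or "ok". An *execution* is a sequence of steps from an input; it need not be maximal.

*Inputs.* An input node has $k$ child fields, a parent field, a tag, some key fields, and a *level* $\ell(v)\in\mathbb N$. The level is initially stored in a height field $ht$, which programs may ignore. All other fields have default values.

**Definition 1.** A **rule** $(a;s_1,\dots,s_k;\varphi)$ holds at a node $v$ if $v$ has tag $a$, the formula $\varphi$ holds, and every slot $s_i$ is satisfied. Here $\varphi$ is a Boolean combination of comparisons among the keys of $v$ and of its children. There are three kinds of slot:

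- $(d,b)$, with $d\in\mathbb N$ and $b\in\Sigma$: child $i$ has tag $b$ and level $\ell(v)-d$;
- $(d,\mathrm{nil})$: child $i$ is absent and $\ell(v)=d$;
- $*$: child $i$ is absent.

An **input class** $\mathcal C$ consists of finitely many rules, a list of root variables, and a *root condition*. The latter is a Boolean combination of tests on the variables and on the tags and keys of the roots. We require the relation "some rule for $a$ has a slot $(0,b)$" to be acyclic. ∎

A finite tree *conforms* if some rule holds at each node. An *input* assigns disjoint conforming trees, possibly empty, to the root variables. It assigns arbitrary values to the tag and key variables, subject to the root condition. The other variables are nil or $0$.

The **rank** $H$ of an input is the largest level of a root, or $0$ if there is none. We write $D$ for the largest $d$ in a slot. By acyclicity, a downward path has at most $|\Sigma|$ nodes on each level.

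For AVL trees the level is the height, and the two slots have $d$-values $(1,1)$, $(1,2)$ or $(2,1)$. For red-black trees it is the black height: black nodes use $d=1$, and red nodes use $d=0$ with black or absent children. Lists have $k=1$. Unbalanced trees use the slots $(1,b)$ and $*$.

A **search class** has $k=2$ and key fields $lo<key<hi$. Its rules pass the bounds $(lo,key)$ to the left child and $(key,hi)$ to the right child. The fields $lo$ and $hi$ serve only to describe inputs, and programs need not maintain them.

**Definition 2.** The **position** of an access is the level of the accessed cell. The position of a height arithmetic step is the old value of $h$. Every other step, including an access through nil, keeps the previous position, which is initially $0$. A new cell receives the current position as its level. Levels never change.

A step *covers* the levels between the previous position and its own, both included. The **load** of a level is the number of steps covering it. The **travel** of a finite execution is the sum of all loads, and its **width** is the largest load. ∎

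Let $\tau(H)\in\mathbb N\cup\{\infty\}$ be the supremum of the travel over all finite executions on inputs of rank at most $H$. A program has *bounded width* if one constant bounds the widths of all its finite executions.

**Definition 3.** A **contract** over a search class names some output pointer variables and imposes the following conditions at exit.

1. *Shape.* Following child fields from the outputs yields disjoint trees, none of whose cells has been freed.
2. *Local invariant.* Each output node satisfies a given Boolean combination of tests on its address, its fields, its children's fields, and the variables. An absent child has default fields.
3. *Order.* In each output tree, the keys increase strictly from left to right.
4. *Content.* A given Boolean combination holds for all $z\in\mathbb Q$. Its atoms say that $z$ is in a given input tree or output tree, compare $z$ with the initial or final value of a key variable, or test the final variables.
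5. *Path balance* (optional). For given weights in $\mathbb N$ on pairs (tag, child index), all root-to-nil paths of an output tree have the same total weight. ∎

For example, the content clause of join is $z\in out\leftrightarrow(z\in in_1\vee z=x\vee z\in in_2)$. Balance is expressed by clause 2 when heights are stored. When only colours or balance factors are stored, it is expressed with clause 5.

A program is *memory safe* on $\mathcal C$ if it has no erroneous execution and no infinite execution.

**Problem 1.** Given a program, a search class and a contract, decide whether the program is **correct**: it is memory safe, and every execution that exits satisfies the contract. For a general input class, correctness means memory safety alone.

## 3 Level Words: Representing Executions on a Line

We simulate a program $P$ on a class $\mathcal C$ by a machine that has one site per level and generates its input on demand.

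### 3.1 The Line Machine

A *line machine* has a finite control, finitely many rational registers, and a head on the sites $0,1,2,\dots$. Each site holds a finite word, initially empty, made of rationals and symbols from a finite alphabet.

A *move* rewrites the control, the registers and the current word, and displaces the head by $-1$, $0$ or $1$. It also emits a *frame* from a finite set. The move is computed from the three items it rewrites, a choice from a fixed finite set, and a fixed number of guessed rationals. The computation may reject its choices, and it may only copy and compare rationals.

A *run* starts at site $0$ in a fixed control state and ends with a stationary *stop* move. Every automorphism of $(\mathbb Q,<)$ maps runs to runs. Up to automorphism, there are finitely many runs of a given length, and they can be listed.

We now build a line machine $M$ from $P$ and $\mathcal C$. Let $C$ bound the absolute values of the constants in height tests, and let $B=C+D+1$.

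*Sites.* The machine guesses increasing rationals $s_{-B}<s_{-B+1}<\cdots$, called *stamps*. Let $A_r$ be the set of pairs (tag, keys) found at the root of a conforming tree whose root has level $r$. For $r<0$ it is empty.

The set $A_r$ is closed under automorphisms, so it is a union of order types drawn from a fixed finite list. It can be computed from $A_{r-D},\dots,A_{r-1}$ and $\min(r,D+1)$. To do so, process the tags in the order given by acyclicity and eliminate the children's keys from the rules.

Site $r$ stores $s_{r-B},\dots,s_{r+B}$, the sets $A_{r-D},\dots,A_r$, and $\min(r,D+1)$. The first move initializes site $0$. The head carries these data whenever it moves up. A site entered for the first time derives its own data from them, guessing one further stamp.

*Values.* The control and registers hold the current statement, the variables and the default values.

- A height $h$ is represented by $(s_h,\dots,s_{h+C})$, so each height test is a comparison of stamps.
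- An address is a triple: the stamp of the cell's level, the stamp of the site that created the address, and a rational serial number. Each site issues increasing serial numbers, so different cells have different addresses.
- A pointer to an input node may also carry a *seed*: the node's initial tag and keys, and the address of its parent. Pointer equality ignores seeds.

*Setup.* The head sweeps upwards. At site $r$ it may create some of the roots, with seeds from $A_r$. It turns round at site $0$ or at a site where it has just created a root; this site is $H$. The remaining root variables are nil. The machine guesses the other initial values, checks the root condition, and returns to site $0$. This takes $2H+1$ moves, at most two per site.

*Steps.* To simulate a step, the head walks to its position by comparing stamps. It then executes the instruction in one stationary move. Site $r$ keeps a record of each cell of level $r$ that has been allocated or accessed, including whether it has been freed.

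If an accessed cell has no record, $M$ *expands* its seed. It chooses a rule, and seeds for the children from the appropriate sets $A_{r-d}$, so that the rule holds. It then creates the children's addresses and writes the record. Parent pointers need no seed, because a parent is expanded before its children. The machine may stop after the setup or after any completed step.

*Frames.* A frame records the displacement of the move and whether it is a setup, simulation or stop move. A simulation frame also records the statement. The last frame of a step records the outcome.

### 3.2 Relations with Program Executions

**Lemma 1 (Simulation).** *Every finite execution of $P$ on $\mathcal C$ is simulated by a run of $M$, and every run simulates such an execution. The load of level $r$ equals the number of simulation frames at site $r$, and $H$ equals the number of upward setup frames. There are $2H+2$ setup and stop moves, at most three per site.*

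*Proof.* Given an execution, let $M$ choose the seeds and rules of its input. Conversely, take a run. Each unexpanded seed of level $r$ belongs to $A_r$, so we can complete it to a conforming tree. Since a rule relates a node only to its children, the expanded nodes and these trees together form an input of rank $H$.

In both directions, induction on the steps shows three things. The machine holds the current values of the variables. The records hold the current fields of all allocated or accessed cells. Every other node is still in its initial state. Finally, a step makes exactly one move at each level it covers. ∎

Let $S\ge H$ be the highest site of a run. For $1\le r\le S$, *boundary* $r$ separates sites $r-1$ and $r$. Its *crossing sequence* lists, in order, the control states and register contents with which the head crosses it. Two crossing sequences have the same **type** if an automorphism maps one to the other.

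The **label** of a site is the triple
$$(\text{type below},\ \text{list of frames emitted at the site},\ \text{type above}).$$
We use the special types $\bot$ below site $0$ and $\top$ above site $S$. The **level word** of the run lists the labels of sites $0,\dots,S$. By Lemma 1, it determines the rank, all loads, and the number of times each statement is executed. We therefore also speak of the travel and width of a run.

## 4 Properties of Level Words

**Lemma 2 (Compositionality).** *Let $uv$ and $u'v'$ be level words, with all four factors nonempty. If the type between $u$ and $v$ equals the type between $u'$ and $v'$, then $uv'$ is a level word.*

*Proof.* Apply an automorphism to the second run so that the two crossing sequences become equal. This does not change its labels. Let $c$ be their common length. The crossings cut each run into segments numbered $0,\dots,c$. The even segments lie below the boundary and the odd ones above it.

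Take the even segments of the first run and the odd segments of the second, shifted by $|u|-|u'|$ sites. The shift is harmless, since moves do not depend on the index of a site. Each segment begins with the control and registers left by its predecessor. It also finds the sites on its side exactly as its own run left them. The last segment ends with a stop move, so the result is a run, and its level word is $uv'$. ∎

By Lemma 1, the new run is again an execution on a valid input. In particular, a splice changes the heights of all input trees at once and preserves their balance.

Suppose $M$ has $q$ control states and $\kappa$ registers. At most $c\,q^c(\kappa c)^{\kappa c}$ types have length between $1$ and $c$. Compute an integer $\gamma\ge1$ such that this is at most $(c+1)^{\gamma c}$ for all $c\geq 1$. Call a run **reduced** if no type occurs at three of its boundaries.

**Lemma 3 (Reduction).** *Every label of a run occurs in a reduced run of no greater width. A reduced run with $S\ge4(c+1)^{\gamma c}$ has travel at least $(c-5)S/2$.*

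*Proof.* Mark an occurrence of the label. Three boundaries of equal type enclose two disjoint factors of the level word, and one of them avoids the mark. Delete that factor by Lemma 2, and repeat.

In a reduced run with $S\ge4(c+1)^{\gamma c}$, at most $2(c+1)^{\gamma c}\le S/2$ boundaries are crossed $c$ times or fewer. The run therefore has at least $(c+1)S/2$ moves. All but $2H+2\le3S$ of them count towards the travel. ∎

The *profile* of a finite execution is the vector consisting of its rank, its travel, and the number of times each statement is executed with each outcome.

**Theorem 1.** *Given $P$, $\mathcal C$ and $w$, one can compute a finite automaton accepting exactly the level words of width at most $w$. One can also compute a Presburger formula defining the profiles of the executions of width at most $w$.*

*Proof.* Let $\Lambda_w$ be the set of labels occurring in runs of width at most $w$. The crossing sequences of these runs have length at most $2(w+3)$. The reduced ones therefore have computably bounded length. By Lemma 3, listing them yields $\Lambda_w$.

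The automaton accepts a word $\lambda_0\cdots\lambda_S$ over $\Lambda_w$ if it starts with the type $\bot$, ends with $\top$, and adjacent labels agree on their common type. Every level word of width at most $w$ is accepted.

Conversely, take an accepted word. Some level word begins with $\lambda_0$, because the lower type of $\lambda_0$ is $\bot$. Suppose a level word begins with $\lambda_0\cdots\lambda_i$, where $i<S$. Splicing it with a level word containing $\lambda_{i+1}$ gives one that begins with $\lambda_0\cdots\lambda_{i+1}$. By induction some level word begins with $\lambda_0\cdots\lambda_S$, and the type $\top$ forces it to end there.

The profile is a linear function of the numbers of occurrences of the labels. By Parikh's theorem [20], these numbers form an effectively Presburger-definable set for every regular language. ∎

## 5 Reasoning about Programs with Level Words

### 5.1 The Gap Theorem

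**Theorem 2.** *If $\tau(H)=o(g(H))$, then $P$ has bounded width on $\mathcal C$ and $\tau(H)=O(H)$.*

*Proof.* Since $\tau$ is nondecreasing, it is finite everywhere. Suppose the width is unbounded. By Lemma 3, there are reduced runs of arbitrarily large width. The width of a run is at most its travel, which is at most $\tau(S)$. Hence these runs have arbitrarily large $S$.

For such a run, let $c$ be the largest integer with $4(c+1)^{\gamma c}\le S$. With logarithms to base $2$, we have $c\le\log S$ and $\gamma(c+1)\log(c+2)>\log S-2$. Lemma 3 then gives
$$\tau(S)\ \ge\ \frac{(c-5)S}{2}\ \ge\ \Big(\frac1{2\gamma}-o(1)\Big)\,g(S),$$
a contradiction. So the width is bounded.

By Theorem 1, the pairs (rank, travel) now form a finite union of linear sets. Since $\tau$ is finite, no period vector has rank zero and positive travel. On each linear set, the travel is therefore $O(H)$. ∎

We next return to knitted trees. Consider a program without heights that runs on one nonempty tree. Each cell has a *host* in the input tree, and an input node is its own host.

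The *lace* starts at the root. At each step it follows the path in the input tree to the host of the accessed cell, staying in place if there is none. The step visits every node of this path. A new cell is hosted at the current node of the lace. The *length* of the lace is the total number of visits. This simplifies the lace of [7] by omitting bookkeeping moves and keeping new cells at their hosts.

**Corollary 1.** *If the laces on inputs of rank at most $H$ have length $o(g(H))$, then one constant bounds the number of visits to every node.*

*Proof.* Build a program $P'$ that simulates $P$ and keeps a cursor on the current node of the lace. It preserves the input tree by writing to shadow fields and by replacing **free** with a flag. It records the host in each new cell. It accesses the cursor's node at the start and before each allocation, so every cell has the level of its host.

Before each access of $P$, the program $P'$ reads the host of the cell. It then moves the cursor nondeterministically along input edges, never reversing the last edge, until it meets the host. It exits at a dead end.

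A successful walk is the path taken by the lace, and its travel is proportional to its number of visits. An unsuccessful walk has $O(H+1)$ edges and ends the execution. Thus $P'$ has travel $o(g(H))$, and its width is bounded by Theorem 2. Each visit of the lace to a node $v$ yields a distinct step of $P'$ at position $\ell(v)$. ∎

### 5.2 Verifying Total Correctness

A violation of a contract can be witnessed by following a few paths. The next lemma, proved in Appendix A.1, shows that doing so keeps the width bounded.

**Lemma 4 (Monitor).** *Given $P$, a search class, a contract and $w$, one can compute a program $P^+$, a number $w^+$, and a Presburger condition on profiles, called a* report. *The program $P^+$ consists of a prologue, then $P$, then an epilogue. It has two properties.*

1. *If an execution of $P^+$ reports, then its part in $P$ exits and violates the contract.*
2. *Every execution of $P$ of width at most $w$ that exits and violates the contract is part of a reporting execution of $P^+$ of width at most $w^+$.*

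**Algorithm Verify.**

1. Find the least $w\ge1$ such that no label in $\Lambda_{w+1}$ has load $w+1$.
2. Use Theorem 1 to compute the profiles of width at most $w$, and from them a Presburger definition of $\tau$.
3. Reject if some profile contains an error, or if $\tau(H)=\infty$ for some $H$.
4. If there is a contract, reject if some execution of $P^+$ of width at most $w^+$ reports.
5. Otherwise accept.

**Theorem 3.** *Algorithm Verify terminates on every program of bounded width, and in particular whenever $\tau(H)=o(g(H))$. When it terminates, it solves Problem 1 and gives a Presburger definition of $\tau$.*

*Proof.* A step raises each load by at most one. An execution of width greater than $w$ therefore has a prefix of width exactly $w+1$. Hence step 1 stops precisely when $w$ bounds the width of $P$, and step 2 then describes all finite executions.

An infinite execution makes some $\tau(H)$ infinite. Conversely, up to automorphism there are finitely many inputs of rank at most $H$, and executions branch finitely. If no execution is infinite, König's lemma gives $\tau(H)<\infty$. So step 3 decides memory safety.

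Step 4 decides the contract, by Lemma 4 and Theorem 1. The questions in steps 3 and 4 are Presburger sentences, so they are decidable. ∎

Profiles also count statements. For these programs, claims such as "at most three rotations" or "at most $2H+1$ key comparisons" are therefore decidable as well.

Theorem 3 relies on a promise about $P$. An explicit linear budget makes the promise unnecessary.

**Theorem 4.** *Given any instance of Problem 1 and $a,b\in\mathbb N$, it is decidable whether $\tau(H)\le aH+b$ for all $H$, and, if so, whether $P$ is correct.*

*Proof.* Put $c=2(a+b)+6$, $S^*=4(c+1)^{\gamma c}$ and $w^*=aS^*+b$. Suppose $P$ meets the budget. By Lemma 3, a reduced run with $S\ge S^*$ would have travel at least $(a+b+\frac12)S>aH+b$. So every reduced run has $S<S^*$, and hence travel at most $w^*$. Every label occurs in a reduced run, so $P$ has width at most $w^*$.

Now compute $\Lambda_{w^*+1}$. If some label has load $w^*+1$, the budget is violated. Otherwise the width is bounded, so Verify terminates, and its definition of $\tau$ settles the budget. ∎

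### 5.3 Sharpness

**Theorem 5.** *On lists, and on AVL trees, memory safety is undecidable even under the promise $\tau(H)=O(g(H))$. This holds for deterministic programs that use neither keys nor heights. Some such programs have unbounded width.*

*Proof.* Given a Turing machine, we build a program that walks down the leftmost path of its input and exits at the end. The path has between $H/2$ and $H$ nodes. For a current number $m$, initially $1$, the program maintains three linked lists:

- a table of $m$ distinct addresses, called *names*;
- a counter of $m$ digits in base $m$, each digit being a name;
- the configuration of the Turing machine after $m-1$ steps on the empty tape.

Names are compared but never dereferenced, so their levels do not affect the travel.

At each node of the path, the program copies the three lists into new cells on that node's level. The old cells are at most two levels away, so this costs $O(m)$. It then increments the counter. The carry resets a block of digits, and the successor of at most one digit is looked up in the table, again at cost $O(m)$.

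When the counter overflows, the program allocates a new name, adds a digit, and simulates one step of the Turing machine. It executes **fail** if the machine has halted.

The phase with parameter $m$ lasts for $m^m$ nodes. Hence $m=O(\log H/\log\log H)$ throughout, and $\tau(H)=O(g(H))$. On large inputs $m$ becomes arbitrarily large unless the machine halts first. So the program is memory safe exactly when the machine does not halt, and in that case its width is unbounded. ∎

The laces of these programs also have length $O(g(H))$, so Corollary 1 is sharp too.

If we counted only steps, undecidability would begin at $O(H)$. A program could leave the Turing tape where it was allocated and simulate one step for each node of the path.

## 6 Synthesizing Programs from Contracts

Fix a search class, a contract without clause 5, a finite set $I$ of instructions containing **exit**, and a number $w\ge1$. We may omit from $I$ all accesses to auxiliary fields such as $lo$ and $hi$.

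A **strategy** is any function that chooses the next instruction in $I$ from the rank $H$ and from the instructions, outcomes and positions so far. It need not be computable. It **realizes** the contract with width $w$ if, on every input, its execution

- has width at most $w$,
- stays at positions at most $H+w$, and
- exits without error in a state satisfying the contract.

Every correct deterministic program of travel $o(g(H))$ is such a strategy, for some $I$ and $w$. Its width is bounded by Theorem 2, so only finitely many types occur. No type repeats above site $H$, since Lemma 2 would then let us increase the travel indefinitely at the same rank.

**Theorem 6.** *Given a search class, a contract without clause 5, $I$ and $w$, it is decidable whether some strategy realizes the contract with width $w$. If one does, a correct deterministic program with $\tau(H)=O(H)$ can be computed. It may use additional tags, variables, fields and cells, and its width may exceed $w$.*

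*The game.* Two players, Program and Input, play on a tape with sites $0,\dots,H+w+1$ and marked ends. Each site holds a list of at most $w+1$ frames. Initially all lists are empty and the head is at site $0$.

In each round, Program chooses an instruction. Input moves the head monotonically, one site at a time, to a position of its choice, and announces an outcome. Each covered site receives the simulation frame that a line machine would emit there. The play ends after a round that exits, has an error, fills some list, or has position $H+w+1$. The final tape determines the play, because the head's moves can be replayed from the frames.

A final tape is *losing* if some input of rank $H$ produces this play, and the resulting execution has an error, has width $w+1$, reaches position $H+w+1$, or exits violating the contract. Program wins on every other final tape, including those that no input produces.

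The losing tapes form an effectively regular language. To see this, let $U$ be the program with one statement for each instruction of $I$ and unrestricted control flow. Apply Theorem 1 to $U$ with bound $w+1$ for the first three cases. For the last case, apply it to $U^+$ with bound $w^+$, and require the load due to $U$ to be at most $w$. Without clause 5, a report is just an error in the epilogue (Appendix A.1), which is a regular condition. Finally, discard the words longer than $H+w+2$, pad the others to that length, and keep only the simulation frames of $U$. These operations preserve regularity, since the setup frames identify site $H$.

Write a configuration of the game as a word, attaching the finite state of the current round to the scanned site.

**Lemma 5.** *The configurations from which Program wins form an effectively regular language.*

The proof is in Appendix A.2.

*Proof of Theorem 6.* A winning strategy on the empty tape for rank $H$ is correct on all inputs of that rank, since none of the plays they produce is losing. Conversely, a strategy that is correct on these inputs wins the game. A losing play would come from an input, and since instructions are deterministic, the strategy would fail on that input.

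Thus the contract is realizable exactly when Program wins on all empty tapes. By Lemma 5, this is an inclusion of regular languages, which is decidable.

Suppose it holds. Let $\nu$ be a morphism into a finite monoid that recognizes the winning configurations. We build a program that plays the game against its actual input.

The program reads $H$ from the roots. It builds the tape as a doubly linked list whose cell $r$ has level $r$ and stores the height $r$. It also maintains the level of each cell it uses in an extra field. For an input node, this field is copied from $ht$ at the first access. Each new cell is allocated just after an access to the tape cell under the head, and takes its level from there.

Each tape cell below the head stores the $\nu$-image of the prefix ending at it. Each tape cell above the head stores the $\nu$-image of the suffix starting at it. One sweep initializes these values. When the head moves, only the cell it has just left needs updating.

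The current tape cell and its neighbours therefore determine which instructions keep the configuration winning. The program chooses the first such instruction, reads off its position, and executes it. It then updates the tape from the old position to the new one.

The configuration remains winning throughout. So the play ends with a correct exit, and no chosen instruction causes an error. The extra accesses are safe too, since they concern only the roots, the tape, and the cells used by the chosen instructions.

Initialization has travel $O(H)$. Each round has travel proportional to the number of frames it adds, and at most $w(H+w+1)$ frames are added. ∎

## 7 Related Work

The starting point of this paper is [7], which uses crossing information and compositionality to verify heap programs. That work cuts an execution at a tree edge and reduces memory safety to Horn clause satisfiability over an arbitrary theory. We cut across a whole level of all the trees, which accommodates balance and lockstep traversals. Aligning by level is an automatic counterpart of the pairing of two lists suggested there.

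Crossing sequences and the $n\log n$ gap for one-tape Turing machines are due to Hennie [12], Trakhtenbrot [22] and Hartmanis [11]. Kobayashi [14] gave an effective proof, and Gajser [8] used it to decide explicit time bounds. Lemmas 2 and 3 and Theorem 4 follow their pattern, and carrying a counter along the tape is a classical device. What we add is the reduction of pointer programs on balanced forests to this setting, and its consequences for contracts. The threshold differs because $c$ addresses or keys can form $2^{\Theta(c\log c)}$ patterns. Line machines are a variant of Turing machines with atoms [3]. Expanding seeds is the lazy initialization of symbolic execution [13].

Decidable verification without loop invariants is known for single-pass list programs over ordered data [1] and for memory safety of single-pass programs on forests [19]. Deshmukh and Emerson [6] verify restricted recursive methods on trees using tree automata. Balance is handled by tree automata with size constraints [10], natural proofs [18], and a decidable logic with measurements [21], all of which check annotated programs. For the central role of join among tree operations, see [2].

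Decidable synthesis is known for Boolean reactive programs [17] and for coherent uninterpreted programs [15]. Lemma 5 is not new in substance. It also follows from the theorem of Dartois, Nguyễn and Peyrat that inverse images of regular tree languages under tree-to-tree Hennie machines are effectively regular [5, Corollary 6.5]. We include a direct proof. Extracting a finite controller from a game follows the tradition of Büchi and Landweber [4]. The facts we use about semilinear sets and finite automata can be found in [9,16].

## 8 Conclusions and Directions for Future Research

For pointer programs with ordered keys and heights, travel below $H\log H/\log\log H$ forces a regular structure on the executions. This makes total correctness and exact cost decidable, and the threshold cannot be raised.

*Richer data.* Subtree sizes and weight-balanced trees need arithmetic beyond our model.

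*Synthesis without a bound.* Theorem 6 fixes $I$ and $w$. We do not know whether the existence of suitable values is decidable.

*Implementation.* Our algorithms enumerate labels explicitly. Computing them symbolically, with Horn clauses as in [7], seems the natural next step.

## A Additional Proofs

### A.1 Proof of Lemma 4

*The prologue.* It uses only fresh variables, among them a key variable $z$ with an arbitrary initial value. It saves the initial key variables and searches for $z$ in each input tree, recording the answers. It then returns to position $0$ by executing $h:=0;\ h:=h+1$. Its width is bounded by a computable constant, and it does not affect the steps or positions of $P$.

*The epilogue.* The exit statements of $P$ now pass control to the epilogue, which chooses one of the following checks. A *link* is an output variable or a child field.

1. Follow two paths from the outputs, accessing each cell. Fail if they end with different links that have the same non-nil target. Meeting a freed cell is itself an error.
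2. Follow a path, and fail if the local invariant is false at its end.
3. Follow a path through a node and on to a proper descendant. Fail if their keys are in the wrong order.
4. Search for $z$ in each output tree, and fail if the content clause is false.
5. If clause 5 is present, follow two paths from one output to nil. Use a separate statement for each combination of path number, tag and child index, so that both path weights are linear functions of the profile.

An execution *reports* if it has an error in the epilogue, or completes check 5 with unequal weights.

If the output violates the shape or order clause, every report is justified. Otherwise the paths lie in disjoint search trees and the searches are exact, so a report exhibits a violation of another clause. This proves property 1.

For property 2, suppose first that the shape clause fails. Then a freed cell is reachable, or two reachable links have the same non-nil target. Shortest paths witness this, and they are simple. If the shape clause holds, all paths are simple. A violation of the order clause is then found by check 3. If that clause holds too, any violation is found by check 2, 4 or 5.

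In each case the epilogue follows a bounded number of simple paths, with a bounded number of steps per link, and makes a bounded number of further steps. Say that a link $u\to v$ *spans* level $r$ if $r$ lies between $\ell(u)$ and $\ell(v)$, both included. It remains to prove the following claim, from which $w^+$ can be computed.

**Claim.** *Let $P$ have $K$ pointer variables, and put $e=(2D+1)w+2K(w+1)$. After an execution of width at most $w$, a simple path along child fields has at most $e+(e+1)(|\Sigma|+1)$ links spanning any given level $r$.*

We first count the spanning links $u\to v$ that were written by the execution. Distinct links of a simple path have distinct sources and distinct targets.

At most $w$ cells are accessed on each level. So at most $(2D+1)w$ written links have $|\ell(u)-r|\le D$.

Next consider those with $\ell(u)>r+D$, and hence $\ell(v)\le r$. Let $Z$ be the set of levels above $r+D$, and call an address *low* if its level is at most $r$. Let $X$ consist of the addresses held in variables initially, or just before a step whose position enters $Z$ from outside. Each such step covers level $r+D+1$, so $|X|\le K(w+1)$.

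Initially, no cell in $Z$ stores a low address. By induction on the steps, every low address stored in a cell in $Z$ belongs to $X$. So does every low address held in a variable while the position is in $Z$. Indeed, a step with position in $Z$ can obtain an address only from a variable, from a cell in $Z$, or by allocating a cell in $Z$. Other steps do not write to cells in $Z$. Thus $v\in X$, which leaves at most $K(w+1)$ links.

The case $\ell(u)<r-D$ is symmetric, since an initial parent pointer rises by at most $D$ levels. Altogether, at most $e$ written links of the path span $r$.

Removing these links splits the path into at most $e+1$ stretches. Within a stretch, every link spanning $r$ is an original child link, so it does not go upwards. A stretch can therefore arrive from above $r$ at most once, continue on level $r$ for at most $|\Sigma|-1$ links, and leave downwards at most once. This gives at most $|\Sigma|+1$ spanning links per stretch. ∎

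### A.2 Proof of Lemma 5

We let a play end also when no move is possible. All plays from all configurations are then finite, so the winner of a given configuration is computable. Let $\mu$ be a morphism into a finite monoid that recognizes the losing tapes.

Let $u$ be a nonempty proper prefix of a tape that does not contain the head. We define its *behaviour* $\beta_j(u)$ by induction on $j$, starting with $\beta_0(u)=\mu(u)$.

For a state $q$ of a round, let the head enter $u$ from the right in state $q$. Play until the head leaves $u$ or the play ends, and let $\bar u$ be the resulting prefix. The *result* of this excursion is

- $(q',\beta_j(\bar u))$, if the head leaves in state $q'$;
- $\mu(\bar u)$, if the play ends.

The behaviour $\beta_{j+1}(u)$ consists of $\mu(u)$ and, for each $q$, the family of sets of results that Program can force. For each $j$, the number of possible behaviours has a computable bound.

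**Claim.** *Suppose $\beta_j(u)=\beta_j(u')$, the suffix $v$ contains the head, and the first site of $v$ has room for at most $j$ more frames. Then $uv$ and $u'v$ have the same winner.*

We use induction on $j$ and, for fixed $j$, on the largest number of moves that can be made without leaving $v$. If the play has ended, then $\mu(u)=\mu(u')$ gives the claim. Otherwise the two configurations offer the same moves to the same player. Moves that stay in $v$ are handled by the inner induction.

A move into the prefix adds a frame to the first site of $v$. So $j\ge1$, and that site now has room for at most $j-1$ frames. By the outer induction and the choice of $\mu$, the winner after the excursion depends only on its result. Program wins exactly when it can force a favourable result, and this is determined by $\beta_j$. The claim follows.

Take $j=w+1$, and let $n$ bound the number of behaviours. The proper prefixes without the head fall into at most $n$ Myhill–Nerode classes of the winning language. By symmetry, the suffixes without the head fall into at most $n$ interchangeable classes. Hence the proper prefixes that contain the head fall into at most $2^n$ Myhill–Nerode classes.

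Three more classes account for the empty word, the complete winning configurations, and the words with no winning extension. The winning language thus has a deterministic automaton with at most $n'=n+2^n+3$ states.

Two inequivalent automata of this size differ on a word of length less than $2n'$. Since membership is decidable, we can find the automaton by testing all candidates on these words. ∎
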